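\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{assumpK}{Assumption}
\renewcommand{\theassumpK}{K\arabic{assumpK}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\mT}{\mathcal T}
\newcommand{\mW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\KSD}{KSD}
\DeclareMathOperator{\Tr}{Tr}

\title{An Elementary Proof of the Universal Approximation Theorem\\
for Expressing Probability Distributions}
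\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Lu and Lu: the gradient of a ReLU network of
controlled depth and width can push any absolutely continuous source on $\R^d$ to within $\eps$
of a target distribution, in $1$-Wasserstein distance, maximum mean discrepancy (MMD) or
kernelized Stein discrepancy (KSD). The original proof depends on convergence rates of empirical
measures, concentration inequalities, Kantorovich duality and Brenier's theorem. We replace these
by a packing of the unit ball, the expansion of a square in a Hilbert space, and the maximization
of a linear function over a closed set. All the original size bounds are recovered, with explicit
constants that do not depend on $d$. In the Wasserstein case two moments suffice instead of three,
and the bound improves in dimensions one and two.
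\end{abstract}

\section{Introduction}

A generative model produces samples by applying a map, usually built from a neural network, to
samples from a simple source distribution. A basic question is how large the network must be for
the output to be close to a given target. Lu and Lu \cite[Theorem 2.1]{LL} answered it for maps
that are gradients of scalar ReLU networks. For accuracy $\eps$ they obtained width
$(C/\eps)^d$ in the $1$-Wasserstein distance when $d\ge3$, width $C/\eps^2$ in MMD, and width
$Cd/\eps^2$ in KSD. In each case the depth is logarithmic in the width.

Their proof approximates the target by a random empirical measure and then transports the source
optimally onto it. Both steps establish more than the theorem needs. One good discrete measure is
enough, and it need not be random or have equal weights. The map must deliver the right mass to
each atom, but its transport cost plays no role. Once these extra requirements are dropped, each
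step has a short direct proof.

\smallskip
\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove all three cases of the theorem using only calculus, basic integration theory and
the Riesz representation theorem. No result of \cite{LL}, or of any other work cited here, is used
in the proofs. Table~\ref{tab} lists what is replaced.
\item The same argument gives the Wasserstein bound $(C/\eps)^d$ in every dimension $d\ge1$, under
a second moment condition. It needs no truncation, no sum over scales and no case distinction
in $d$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.11\textwidth}p{0.47\textwidth}p{0.34\textwidth}@{}}
\toprule
Step & Proof in \cite{LL} & Proof here\\
\midrule
$\mW_1$ & Empirical convergence rates from \cite{BL,Lei}
 & One packing of the unit ball\\[3pt]
MMD & Symmetrization and two uses of McDiarmid's inequality
 & Expanding a square (Lemma~\ref{lem:hilbert})\\[3pt]
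KSD & A Bernstein inequality for von Mises statistics \cite{Borisov}, a sub-Gaussian tail bound
 \cite{HKZ}, and moments of all orders
 & The same lemma and a second moment\\[3pt]
Transport & Kantorovich duality, Brenier's theorem, and differentiation of the dual functional
 & Raising intercepts until every cell is full\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

\noindent\textbf{Related work.}
We keep the outline of \cite{LL}, which is the only earlier proof of the theorem known to us:
pass to a discrete measure, and express that measure through a maximum of affine functions. The
closest later work is by Yang, Li and Wang \cite{YLW}, who already use discrete measures with free
weights for Wasserstein approximation. Their theorems concern the push-forward by the network
itself rather than by its gradient. Their constant under moment assumptions depends on $d$, their
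MMD bound quotes the estimate of \cite{LL}, and they do not treat KSD.

The ideas we use are classical, and our contribution is to adapt them into a short complete proof.
The Wasserstein estimate is a version of Pierce's lemma in quantization theory
\cite[Section 6.2]{GL}, and compressing the space before quantizing is the companding idea of
Bennett \cite{Bennett}. We do not know a source for the particular argument in
Appendix~\ref{app:w}, which gives the dimension-free constant that the theorem requires.
Lemma~\ref{lem:hilbert} is Maurey's lemma \cite{Pisier} in the greedy form of Jones \cite{Jones}
and Barron \cite{Barron}. Greedy selection of points for KSD was studied by Chen et al.\
\cite{SteinPoints}. The existence of a maximum of affine functions with prescribed cell masses is
known \cite{AHA,GLSY}, and without moment assumptions it follows from McCann's theorem
\cite{McCann}. We prove it by the monotone, Perron-type method from the theory of
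Monge--Amp\`ere equations; see \cite{OP,CKO} and \cite[Section 4.2]{MT}. The binary tree that
computes a maximum is the one used in \cite{ABMM,LL}.

\smallskip
\noindent\textbf{Notations.}
We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $T_\#\mu$ for
the push-forward of $\mu$ by $T$. The ReLU function $\sigma(t)=\max(t,0)$ acts on vectors
coordinate by coordinate.

\begin{definition}
A fully connected feed-forward ReLU network with $d$ inputs, one output, depth $L$ and width $N$
is a function
\[
u=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where $A_0:\R^d\to\R^N$, $A_1,\dots,A_{L-1}:\R^N\to\R^N$ and $A_L:\R^N\to\R$ are affine. If
$L\ge2$ we call it a ReLU DNN.
\end{definition}

Such a function is piecewise affine. Hence $\nabla u$ exists almost everywhere, and
$(\nabla u)_\#\mu$ is well defined for absolutely continuous $\mu$.

Section~\ref{sec:main} states the theorem. Section~\ref{sec:discrete} approximates the target by a
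discrete measure, and Section~\ref{sec:maps} expresses that measure by a network. The appendices
contain the proofs.

\section{Problem Description and Main Result}\label{sec:main}

Fix Borel probability measures $\pi$ (the target) and $p_z$ (the source) on $\R^d$. Throughout, $X$
is a random vector with law $\pi$, and $M_q=\E|X|^q$. We look for a small network $u$ such that
$(\nabla u)_\#p_z$ is close to $\pi$ in an integral probability metric (IPM)
\[
d_{\mF}(p,\pi)=\sup_{f\in\mF}\Big|\int f\,dp-\int f\,d\pi\Big|.
\]
Three classes $\mF$ are considered.

\smallskip
\noindent\textbf{Wasserstein Distance}: The class of $1$-Lipschitz functions gives $\mW_1$.

\smallskip
\noindent\textbf{Maximum Mean Discrepancy (MMD)}: Here $\mF$ is the unit ball of the reproducing
kernel Hilbert space $\mH_k$ of a Borel kernel $k$. Recall that the functions $k(x,\cdot)$ span a
dense subspace of $\mH_k$ and that $f(x)=\langle f,k(x,\cdot)\rangle$. In particular, every
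$f\in\mH_k$ is Borel and satisfies
\begin{equation}\label{eq:eval}
|f(x)|\le\sqrt{k(x,x)}\,\|f\|.
\end{equation}

\noindent\textbf{Kernelized Stein Discrepancy (KSD)}: Suppose that $\pi$ has a positive
differentiable density, also written $\pi$, and put $s_\pi=\nabla\log\pi$. For
$f=(f_1,\dots,f_d)\in\mH_k^d$, with $\|f\|^2=\sum_i\|f_i\|^2$, let
\[
\mT_\pi f=s_\pi\cdot f+\nabla\cdot f .
\]
The class is $\mF=\{\mT_\pi f:\|f\|\le1\}$. Under the assumptions below we verify that
$\int\mT_\pi f\,d\pi=0$, so this IPM equals the usual expression
$\KSD(p,\pi)=\sup_{\|f\|\le1}\int\mT_\pi f\,dp$.

\subsection{Main result}

We number the assumptions as in \cite{LL}. Assumption K1 of that paper, integral strict positive
definiteness of $k$, is not needed.

\begin{assumpK}\label{K2}
$k(x,x)\le K_0$ for all $x\in\R^d$.
\end{assumpK}

\begin{assumpK}\label{K3}
The kernel $k$ is twice differentiable, the functions $|k|$, $|\nabla_xk|$ and $|\nabla_yk|$ are
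bounded by $K_1$, and $|\Tr(\nabla_x\nabla_yk)|\le K_1(1+d)$ everywhere.
\end{assumpK}

\begin{assumption}[Lipschitz score]\label{A1}
The function $s_\pi$ is globally Lipschitz, and $L_\pi$ is a constant with
$|s_\pi(x)|\le L_\pi(1+|x|)$ for all $x$.
\end{assumption}

\begin{assumption}[sub-Gaussian target]\label{A2}
For some $\upsilon>0$ and some $m\in\R^d$ with $\max_i|m_i|\le m^*$, one has
$\E e^{\alpha\cdot(X-m)}\le e^{\upsilon^2|\alpha|^2/2}$ for all $\alpha\in\R^d$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Let $p_z$ be absolutely continuous with respect to Lebesgue measure, and let $0<\eps\le1$. In each
of the following cases there are a positive integer $n$, obeying the stated bound, and a ReLU DNN
$u:\R^d\to\R$ of depth $L=\lceil\log_2n\rceil$ and width $N=2^L$ such that
\[
d_{\mF}\big((\nabla u)_\#p_z,\pi\big)\le\eps .
\]
\begin{enumerate}
\item For $d_\mF=\mW_1$, if $M_2<\infty$, then
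\[
n\le\frac{C^d}{\eps^d},\qquad C=12\big(1+M_2^{1/2}\big)^2 .
\]
\item For $d_\mF=\MMD$, if Assumption~\ref{K2} holds, then
\[
n\le\frac{4(1+K_0)}{\eps^2}.
\]
\item For $d_\mF=\KSD$, if Assumptions~\ref{K3}, \ref{A1} and~\ref{A2} hold, then
\[
n\le\frac{4(1+C_*)\,d}{\eps^2},\qquad C_*=K_1\big(\sqrt2+L_\pi(1+m^*+\upsilon)\big)^2 .
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 2.1]{LL}. Cases 2 and 3 are the statements made there, with the
constants written out. For $\mW_1$, that theorem assumes $M_3<\infty$ and bounds $n$ by $C/\eps^2$
for $d=1$, by $C\log^2(\eps)/\eps^2$ for $d=2$, and by $C^d/\eps^d$ for $d\ge3$, with $C$ depending
only on $M_3$. All three bounds follow from case 1 because $M_2^{1/2}\le M_3^{1/3}$; for $d=2$ we
take $\eps\le1/2$. Such upper limits on $\eps$ are implicit in \cite{LL}, since $n\ge1$ while the
bounds there tend to zero as $\eps\to\infty$ and, for $d=2$, as $\eps\to1$.

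\smallskip
\noindent\textbf{Proof strategy.}
We first find a measure $\nu$ with at most $r$ atoms that is within $\eps$ of $\pi$, choosing the
atoms one at a time (Propositions~\ref{prop:w}--\ref{prop:ksd}). We then take the atoms $y_j$ as
the slopes of $u(x)=\max_j(x\cdot y_j+b_j)$, and raise the intercepts $b_j$ until each slope is used
with the correct probability. The function $u$ is a network of width at most $4r$
(Theorem~\ref{thm:map}). Appendix~\ref{app:main} combines the two steps.

\section{Approximation by Discrete Measures in Three IPMs}\label{sec:discrete}

In this section we bound the number of atoms needed to approximate $\pi$. For the Wasserstein
distance, the atoms come from a packing of the unit ball, pulled back to $\R^d$ by the map
$x\mapsto x/(1+|x|)$.

\begin{proposition}[Approximation in $1$-Wasserstein distance]\label{prop:w}
Suppose that $M=\E(1+|X|)^2<\infty$. For every $\eps>0$ there is a probability measure $\nu$,
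supported on at most $(1+2M/\eps)^d$ points, with $\mW_1(\nu,\pi)\le\eps$.
\end{proposition}

The proof is in Appendix~\ref{app:w}. For both kernel discrepancies, the class $\mF$ is a linear
image of the unit ball of a Hilbert space, so one lemma covers them. It is proved in
Appendix~\ref{app:hilbert}.

\begin{lemma}\label{lem:hilbert}
Let $\mT$ be a linear map from a real Hilbert space $\mH$ to the Borel functions on $\R^d$, and let
$\mF=\{\mT f:\|f\|\le1\}$. Suppose that $|\mT f(x)|\le B(x)\|f\|$ for all $f$ and $x$, where
$B:\R^d\to[0,\infty)$ is Borel and $\beta=\E B(X)^2<\infty$. Then for every integer $r\ge1$ there
are $x_1,\dots,x_r\in\R^d$ such that $\nu=\frac1r\sum_j\delta_{x_j}$ satisfies
$d_\mF(\nu,\pi)\le\sqrt{\beta/r}$.
\end{lemma}

By \eqref{eq:eval}, we may take $\mH=\mH_k$, $\mT f=f$ and $B=\sqrt{K_0}$. This proves the next
statement.

\begin{proposition}[Approximation in MMD]\label{prop:mmd}
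Under Assumption~\ref{K2}, for every integer $r\ge1$ there is a probability measure $\nu$, supported
on at most $r$ points, with $\MMD(\nu,\pi)\le\sqrt{K_0/r}$.
\end{proposition}

For KSD we take $\mH=\mH_k^d$ and $\mT=\mT_\pi$. A suitable function $B$ is found in
Appendix~\ref{app:ksd}.

\begin{proposition}[Approximation in KSD]\label{prop:ksd}
Under Assumptions~\ref{K3}, \ref{A1} and~\ref{A2}, we have $\int\mT_\pi f\,d\pi=0$ for all
$f\in\mH_k^d$. Moreover, for every integer $r\ge1$ there is a probability measure $\nu$, supported
on at most $r$ points, with $\KSD(\nu,\pi)\le\sqrt{C_*d/r}$.
\end{proposition}

\section{Constructing Transport Maps via Monotonicity}\label{sec:maps}

In this section we show that every finitely supported probability measure is produced exactly by
the gradient of a network.

\begin{theorem}\label{thm:map}
Let $\mu$ be an absolutely continuous probability measure on $\R^d$, and let $\nu$ be a probability
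measure supported on at most $r$ points of $\R^d$. There is a ReLU DNN $u$ of some depth $L$ and of
width $2^L\le4r$ such that $(\nabla u)_\#\mu=\nu$.
\end{theorem}

There are two ingredients, proved in Appendix~\ref{app:maps}. The first rests on a monotonicity
property: raising one affine function can only shrink the regions in which the others are largest.

\begin{proposition}\label{prop:cells}
Let $\mu$ be an absolutely continuous probability measure on $\R^d$. Let $y_1,\dots,y_r\in\R^d$ be
distinct, and let $\nu_1,\dots,\nu_r>0$ have sum $1$. There is $b\in\R^r$ such that
$u(x)=\max_j(x\cdot y_j+b_j)$ satisfies $(\nabla u)_\#\mu=\sum_j\nu_j\delta_{y_j}$.
\end{proposition}

\begin{proposition}\label{prop:tree}
For $L\ge2$, the maximum of at most $2^{L-1}$ affine functions on $\R^d$ is a ReLU DNN of depth $L$
and width $2^L$.
\end{proposition}

To deduce Theorem~\ref{thm:map}, apply Proposition~\ref{prop:cells} to the distinct atoms of $\nu$
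that have positive mass. Then apply Proposition~\ref{prop:tree} with the least $L\ge2$ such that
$2^{L-1}\ge r$. Either $L=2$ or $2^{L-2}<r$, and in both cases $2^L\le4r$.

\begin{remark}
The corresponding result \cite[Theorem 4.1]{LL} assumes that the source has a finite second moment,
although the main theorem there does not. Theorem~\ref{thm:map} needs no moment of the source. We
use only $2^{L-1}$ affine functions because each pairwise maximum takes three neurons, and the first
layer has to fit within width $2^L$.
\end{remark}

\section{Conclusion}

We have proved the universal approximation theorem of Lu and Lu, in all three IPMs and with the
stated depth and width, without concentration inequalities or the theory of optimal transport. The
intermediate results of \cite{LL} contain further information, namely error bounds for random
samples and optimality of the transport map. The theorem does not depend on that information, and we
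have not reproved it.

\section*{Broader Impact}

This is a theoretical paper. Its intended use is to make a known result on generative models easier
to check and to teach.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Proof of Proposition~\ref{prop:w}}\label{app:w}

The map $\tau(x)=x/(1+|x|)$ takes values in the unit ball and satisfies
\begin{equation}\label{eq:tau}
|x-y|\le(1+|x|)(1+|y|)\,|\tau(x)-\tau(y)| .
\end{equation}
Indeed, the right side is the norm of the sum of $x-y$ and $|y|x-|x|y$, and the inner product of
these two vectors is $(|x|+|y|)(|x||y|-x\cdot y)\ge0$.

Put $\delta=\eps/M$ and $F_0=\R^d$. As long as the closed set $F_{j-1}$ is nonempty, let $y_j$ be a
point of least norm in it, and set
\[
F_j=\{x\in F_{j-1}:|\tau(x)-\tau(y_j)|\ge\delta\}.
\]
The open balls of radius $\delta/2$ around the points $\tau(y_j)$ are disjoint and lie in the ball
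of radius $1+\delta/2$. Comparing volumes shows that $F_r=\emptyset$ for some $r\le(1+2/\delta)^d$.

Define $Q:\R^d\to\R^d$ by $Q(x)=y_j$ for $x\in F_{j-1}\setminus F_j$. For such $x$ we have
$|y_j|\le|x|$ and $|\tau(x)-\tau(y_j)|<\delta$, so \eqref{eq:tau} gives
$|x-Q(x)|\le\delta(1+|x|)^2$. Therefore $\nu=Q_\#\pi$ satisfies
$\mW_1(\nu,\pi)\le\E|X-Q(X)|\le\delta M=\eps$. \qed

\section{Proof of Lemma~\ref{lem:hilbert}}\label{app:hilbert}

By the Riesz representation theorem there are $\Phi(x),a\in\mH$ such that
$\mT f(x)=\langle f,\Phi(x)\rangle$ and $\E\,\mT f(X)=\langle f,a\rangle$ for all $f$, with
$\|\Phi(x)\|\le B(x)$. For any $h\in\mH$,
\[
\|h+\Phi(x)-a\|^2\le\|h-a\|^2+2\langle h-a,\Phi(x)\rangle+B(x)^2 .
\]
The right side is a $\pi$-integrable function of $x$ with mean $\|h\|^2-\|a\|^2+\beta$. Hence some
$x$ satisfies $\|h+\Phi(x)-a\|^2\le\|h\|^2+\beta$. Starting from $h=0$ and applying this $r$ times,
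we obtain $x_1,\dots,x_r$ with $\|\sum_j(\Phi(x_j)-a)\|^2\le r\beta$. Thus
$d_\mF(\nu,\pi)=\|\frac1r\sum_j\Phi(x_j)-a\|\le\sqrt{\beta/r}$. \qed

\section{Proof of Proposition~\ref{prop:ksd}}\label{app:ksd}

The first two steps are the standard facts that make KSD well defined
\cite[Section 4.3]{SC}, \cite{CSG,LLJ}. We verify them under the present assumptions.

\smallskip
\noindent\textbf{Pointwise bound.}
Fix $x$ and $i$, and let $h_t=(k(x+te_i,\cdot)-k(x,\cdot))/t$. By Taylor's formula, as $t\to0$,
\[
\|h_t\|^2=\frac{k(x+te_i,x+te_i)-2k(x+te_i,x)+k(x,x)}{t^2}
\longrightarrow\partial_{x_i}\partial_{y_i}k(x,x).
\]
The difference quotient $\langle g,h_t\rangle=(g(x+te_i)-g(x))/t$ converges when $g=k(y,\cdot)$.
These functions span a dense subspace and $h_t$ stays bounded, so it converges for every
$g\in\mH_k$, and $|\partial_ig(x)|^2\le\partial_{x_i}\partial_{y_i}k(x,x)\,\|g\|^2$. Together with
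\eqref{eq:eval}, Assumption~\ref{K3} and the Cauchy--Schwarz inequality, this gives
\[
|\mT_\pi f(x)|\le B(x)\|f\|,\qquad B(x)=\sqrt{K_1}\,\big(|s_\pi(x)|+\sqrt{1+d}\big),
\]
for $f\in\mH_k^d$. It also shows that $f_i$ and $\partial_if_i$ are bounded Borel functions.

\smallskip
\noindent\textbf{Stein's identity.}
Assumptions~\ref{A1} and~\ref{A2} imply that $\pi$ is $C^1$ and $\E|s_\pi(X)|<\infty$. Hence
$f_i\pi$ is locally Lipschitz on each line parallel to $e_i$, and both $f_i\pi$ and
$\partial_i(f_i\pi)$ are integrable on $\R^d$. On almost every such line both are integrable, so
$f_i\pi$ has limits at the two ends, and these limits are zero. By Fubini's theorem,
$\int\mT_\pi f\,d\pi=\sum_i\int\partial_i(f_i\pi)\,dx=0$.

\smallskip
\noindent\textbf{Second moment.}
Averaging Assumption~\ref{A2} over $\alpha=\pm te_i$ and using $\cosh z\ge1+z^2/2$ gives
$1+t^2\E(X_i-m_i)^2/2\le e^{\upsilon^2t^2/2}$. Letting $t\to0$, we get
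$\E(X_i-m_i)^2\le\upsilon^2$, and so $M_2^{1/2}\le(m^*+\upsilon)\sqrt d$. By Assumption~\ref{A1},
\[
\big(\E B(X)^2\big)^{1/2}\le\sqrt{K_1}\,\big(L_\pi(1+M_2^{1/2})+\sqrt{2d}\big)\le\sqrt{C_*d}.
\]
Lemma~\ref{lem:hilbert} now gives the required measure. \qed

\section{Maxima of affine functions}\label{app:maps}

\subsection{Proof of Proposition~\ref{prop:cells}}

For $b\in\R^r$, define the open cells and their masses by
\[
P_j(b)=\{x:x\cdot y_j+b_j>x\cdot y_i+b_i\text{ for all }i\ne j\},\qquad G_j(b)=\mu(P_j(b)).
\]
Since $\nabla u=y_j$ on $P_j(b)$, it suffices to find $b$ with $G_j(b)=\nu_j$ for all $j$.

The $y_j$ are distinct, so ties occur only on finitely many hyperplanes, which are $\mu$-null. Thus
$\sum_jG_j=1$. A point of a cell stays in that cell under small changes of $b$, so each $G_j$ is
continuous by dominated convergence. Finally, for $i\ne j$,
\begin{equation}\label{eq:tail}
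G_j(b)\le\mu\{x:x\cdot(y_j-y_i)>b_i-b_j\}\longrightarrow0\qquad\text{as }b_i-b_j\to\infty .
\end{equation}

Consider the closed set
\[
S=\{b\in\R^r:\ b_1=0\ \text{ and }\ G_j(b)\le\nu_j\text{ for all }j\ge2\}.
\]
It is nonempty: by \eqref{eq:tail} with $i=1$, it is enough to take $b_2,\dots,b_r$ very negative.
On $S$ we have $G_1\ge\nu_1>0$, so by \eqref{eq:tail} with $j=1$ every coordinate is bounded above
on $S$. Hence the sets $\{b\in S:\sum_jb_j\ge c\}$ are compact, and $\sum_jb_j$ attains its maximum
over $S$ at some point $b$.

Suppose that $G_j(b)<\nu_j$ for some $j\ge2$, and raise $b_j$ slightly. This inequality persists by
continuity, and no other cell grows. The new point therefore lies in $S$, which contradicts
maximality. So $G_j(b)=\nu_j$ for all $j\ge2$, and then also for $j=1$ because both sides sum
to $1$. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}

Repeat one of the affine functions until there are exactly $2^{L-1}$ of them. The identity
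\[
\max(s,t)=\sigma(s-t)+\sigma(t)-\sigma(-t)
\]
shows that if $2q$ quantities are affine functions of one layer, then their $q$ pairwise maxima are
affine functions of a next layer with $3q$ neurons. After $L-1$ hidden layers, the overall maximum
$u$ is thus an affine function of the last layer. Writing $u=\sigma(u)-\sigma(-u)$ adds an $L$-th
hidden layer. Each layer has at most $3\cdot2^{L-2}$ neurons, and we fill it up to width $2^L$ with
neurons whose weights are zero. \qed

\section{Proof of Main Theorem~\ref{thm:main}}\label{app:main}

Propositions~\ref{prop:w}--\ref{prop:ksd} give a probability measure $\nu$ on at most $r$ points
with $d_\mF(\nu,\pi)\le\eps$. Since $\eps\le1\le M\le(1+M_2^{1/2})^2$, in the three cases we may
take, respectively,
\[
r\le\Big(\frac{3(1+M_2^{1/2})^2}{\eps}\Big)^d,\qquad
r=\Big\lceil\frac{K_0}{\eps^2}\Big\rceil\le\frac{1+K_0}{\eps^2},\qquad
r=\Big\lceil\frac{C_*d}{\eps^2}\Big\rceil\le\frac{(1+C_*)d}{\eps^2},
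\]
where $K_0,K_1>0$ as in \cite{LL}. Theorem~\ref{thm:map} with $\mu=p_z$ gives a ReLU DNN $u$ of
depth $L$ and width $2^L\le4r$ such that $(\nabla u)_\#p_z=\nu$. The integer $n=2^L$ satisfies
$L=\lceil\log_2n\rceil$ and the stated bound. \qed

\end{document}
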